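# Logarithmic Sample Complexity for Every Constrained Markov Decision Process, and the Four Optimal Rates When the Gap Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries to a generative model are needed to solve a constrained Markov decision process (CMDP) up to expected suboptimality and expected constraint excess $\varepsilon$. Jiang and Ye (2024) gave an instance-dependent bound of order $\varepsilon^{-1}\log^2(1/\varepsilon)$. We reduce it to $O(\Delta^{-2}\log(1/\varepsilon))$, where $\Delta>0$ is a gap of the instance, and show that this order is optimal. The bound holds for every feasible CMDP, without Slater's condition or uniqueness of primal or dual solutions. As in the earlier bound, the sample size is set using the gap. We then consider algorithms that have no gap information and must be accurate on all instances with a given Slater margin. For them the optimal expected number of queries has one of exactly four orders: $\log(1/\varepsilon)$, $\varepsilon^{-2/3}$, $\varepsilon^{-1}$ or $\varepsilon^{-2}$. The degeneracy of the underlying linear program determines which. One algorithm attains all four, and matching lower bounds hold on each instance with Bernoulli observations.

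**Key words:** constrained MDP, generative model, degenerate linear programs, instance optimality

## 1. Introduction

A constrained Markov decision process asks for a policy that maximizes a long-run reward while keeping several long-run costs within their budgets (Altman 1999). It is a standard model for sequential decisions under safety or resource limits. When the model must be learned from a simulator, the worst-case sample complexity is of order $\varepsilon^{-2}$ (Vaswani et al. 2022).

A fixed instance can be much easier. Without constraints, it suffices to identify an optimal action in each state, and the probability of a mistake decays exponentially. With constraints, the optimal policy randomizes with probabilities that depend continuously on the unknown model, so identifying the right actions is not enough. Jiang and Ye (2024) addressed this by averaging performance over the randomness of the learner. They identify an optimal basis of the linear program (LP) and then repeatedly re-solve its equations. Their main theorem gives the sample complexity

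$$
O\left(\frac{SA\log(1/\varepsilon)}{\min\{\delta_1^2,\delta_2^2,\sigma_0^2\}}+\frac{m^7\log(1/\xi)}{\xi(\sigma^*)^3(1-\gamma)}\cdot\frac{\log^2(1/\varepsilon)}{\varepsilon}\right).
$$

Here $S$ and $A$ count states and actions, $\gamma$ is the discount factor, and the other parameters describe the bases of the LP. Their result assumes an action of zero cost in every state and allows degenerate instances. We determine the optimal dependence on $\varepsilon$ under the same performance criterion.

### 1.1. Main Results and Contributions

Our first result (Theorem 3) replaces $\varepsilon^{-1}\log^2(1/\varepsilon)$ by $\log(1/\varepsilon)$ on every feasible instance. The bound on the number of queries is deterministic and polynomial in the other parameters. Like the algorithm of Jiang and Ye, ours chooses its sample size from a lower bound on a gap. With no instance information, $\omega(\varepsilon)\log(1/\varepsilon)$ queries suffice for all small $\varepsilon$, where $\omega$ is any function tending to infinity (Corollary 1). Neither statement can be improved in order (Proposition 1).

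Our second result concerns algorithms that must decide from the data when accuracy $\varepsilon$ has been reached. Theorems 4 and 5 give their optimal expected number of queries, instance by instance and with no logarithmic slack.

| Type | Structure of the instance | Optimal order |
|---|---|---|
| I | Unique optimum and multiplier, no tie at an unvisited state | $\log(1/\varepsilon)$ |
| II | Unique optimum and multiplier, a tie at an unvisited state | $\varepsilon^{-2/3}$ |
| III | Unique optimum, several multipliers | $\varepsilon^{-1}$ |
| IV | Several optima | $\varepsilon^{-2}$ |

Thus degeneracy does not affect the rate when the gap is known, and it determines the rate when the gap is unknown. The last row also shows that an $o(\varepsilon^{-2})$ bound covering all instances must either use gap information or hold only for $\varepsilon$ below an instance-dependent threshold.

### 1.2. Further Related Work

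The re-solving approach has been extended to function approximation (Jiang et al. 2025) and to matrix games (Jiang and Zhang 2026), in both cases at rate $\tilde O(1/\varepsilon)$. Tang et al. (2024) identify the support of the best mixed arm of a constrained bandit with exponentially small error. They assume a unique nondegenerate optimum, and their guarantee concerns the support rather than the mixing probabilities. In unconstrained MDPs, Wagenmaker et al. (2022) show how action gaps interact with the reachability of states, an effect related to our type II.

Several tools come from earlier work. Our elimination procedure modifies that of Jiang and Ye, which builds on Li et al. (2021). Estimating an inverse by a Neumann series with independent factors goes back to von Neumann and Ulam (Forsythe and Leibler 1950; see also Agarwal et al. 2017). The Bernoulli factory literature supplies two ideas: mixing successive approximations with geometric weights (Keane and O'Brien 1994), and the link between the smoothness of a target probability and the cost of simulating it (Nacu and Peres 2005). Niazadeh et al. (2021) study factories for polytopes. Our halving procedure is also related to randomized multilevel estimation (Rhee and Glynn 2015).

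### 1.3. Roadmap

Sections 2–4 introduce the model, the LP and the estimates. Sections 5 and 6 present and analyze the logarithmic algorithm. Section 7 treats unknown gaps. The proofs are in the appendices.

## 2. Preliminaries

There are $S$ states, $A\ge2$ actions and $K\ge1$ constraints. The discount factor $\gamma\in(0,1)$, the initial distribution $\mu_1$ and the budgets $\alpha\in[0,1]^K$ are known. We write $H=1/(1-\gamma)$.

**Assumption 1.** A query at $(s,a)$ returns a reward in $[0,1]$, a cost vector in $[0,1]^K$ and a next state. These are drawn from a fixed unknown distribution, independently of earlier queries.

An *instance* $M$ is the collection of these distributions. Let $r$ be its mean reward vector, $C$ its mean cost matrix with rows $c_k^\top$, and $P$ its transition kernel. A stationary randomized policy $\pi$ has occupancy measure
$$q^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$
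Its reward and costs are $r^\top q^\pi$ and $Cq^\pi$. These are normalized, so accuracy $\varepsilon$ for unnormalized discounted sums corresponds to $\varepsilon/H$ here. Let $V$ be the largest reward subject to $Cq^\pi\le\alpha$.

An algorithm makes $\tau$ queries and outputs a stationary policy $\hat\pi$. It is **$\varepsilon$-accurate** on $M$ if it stops almost surely and $\bar q=\mathbb E[q^{\hat\pi}]$ satisfies
$$V-r^\top\bar q\le\varepsilon,\qquad c_k^\top\bar q-\alpha_k\le\varepsilon\quad(k\in[K]).$$
The expectation covers the samples and the internal randomization, as in Jiang and Ye (2024, Section 6.3). The criterion does not require each realized policy to be nearly feasible.

### 2.1. Notations

Subscripts such as $C_J$ and $\alpha_J$ select rows. The vectors $x_+,x_-\ge0$ are the positive and negative parts of $x$, and $\mathbf e_k$ is a unit vector. A set $I$ of state-action pairs is *covering* if it contains a pair at every state.

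The policy *induced* by $x\ge0$ plays $a$ in state $s$ with probability proportional to $x(s,a)$. At states of zero mass it plays an arbitrary action, taken from $I$ when a covering set $I$ is specified.

## 3. Problem Reformulation and Overview of Our Approach

Let $\mu=(1-\gamma)\mu_1$ and $B(s',(s,a))=\mathbb 1\{s'=s\}-\gamma P(s'|s,a)$. The occupancy measures form the polytope $\mathcal Q=\{q\ge0:Bq=\mu\}$, and
$$
V=\max\{r^\top q:q\in\mathcal Q,\ Cq\le\alpha\}
=\min\{\alpha^\top y+\mu^\top z:y\ge0,\ C^\top y+B^\top z\ge r\}.
$$
For covering $I$, the face $\mathcal Q_I=\{q\in\mathcal Q:q_{I^c}=0\}$ consists of the occupancy measures of policies supported on $I$.

For any $(y,z)$, the reduced costs $\Lambda=C^\top y+B^\top z-r$ satisfy
$$r^\top q=\mu^\top z+y^\top Cq-\Lambda^\top q\qquad(q\in\mathcal Q).\tag{1}$$
A *multiplier* is the $y$-part of an optimal dual solution. Every feasible instance has one, and (1) gives
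$$r^\top q\le V+y^\top(Cq-\alpha)\qquad(q\in\mathcal Q).\tag{2}$$
For a multiplier $y$, let $z(y)$ be the unnormalized optimal value function of the unconstrained MDP with reward $r-C^\top y$. Then $(y,z(y))$ is dual optimal. Its reduced costs $\Lambda(y)\ge0$ are the action gaps of that MDP, so they vanish at some action in every state.

Call $\lambda$ *admissible* if $\lambda\ge1+\|y\|_1$ for some multiplier. If some $q\in\mathcal Q$ has $Cq\le\alpha-\zeta\mathbf 1$ with $\zeta>0$, then (2) bounds every multiplier by $\|y\|_1\le1/\zeta$. In the setting of Jiang and Ye, the known value $\lambda=1+1/\min_k\alpha_k$ is therefore admissible. Define
$$f(q)=r^\top q-\lambda\|(Cq-\alpha)_+\|_\infty,\qquad \operatorname{loss}(q)=V-f(q).$$
For admissible $\lambda$ and $q\in\mathcal Q$, inequality (2) gives
$$\max\{V-r^\top q,\ \|(Cq-\alpha)_+\|_\infty\}\le\operatorname{loss}(q)\le2\lambda.\tag{3}$$
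The loss is convex, is $2\lambda$-Lipschitz in $\ell_1$, and vanishes exactly at the optimal solutions.

**Lemma 1.** *Let $p\ge0$.*

*(a) If $x\ge0$ induces $\pi$, then $\|x-pq^\pi\|_1\le H\|Bx-p\mu\|_1$.*

*(b) If $Bu=p\mu$ and $u_+$ induces $\pi$, then $\|u-pq^\pi\|_1\le2H\|u_-\|_1$.*

### 3.1. Characterization of Instance Hardness

For covering $I$ and $T\subseteq[K]$, let
$$g(I,T)=\max_{\mathcal Q}f-\max_{q\in\mathcal Q_I}\{f(q)-\|C_Tq-\alpha_T\|_\infty\},$$
where an empty vector has norm zero. For admissible $\lambda$, this is zero exactly when some optimal solution lies in $\mathcal Q_I$ and makes the constraints in $T$ tight.

For nonempty $J\subseteq[K]$, let $\rho(I,J)$ be the largest $\rho\ge0$ such that
$$\alpha_J\pm\rho\,\mathbf e_k\in C_J\mathcal Q_I\qquad(k\in J).$$
Set it to zero if there is no such $\rho$, and set $\rho(I,\emptyset)=1$. Both $g$ and $\rho$ can be computed by LPs.

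The **gap** $\Delta\in(0,1]$ is the smallest positive value of $g$ or $\rho$. It plays the role of the gap and conditioning parameters of Jiang and Ye, though it is not numerically the same. Only the at most $SA+2K$ values met by Algorithm 1 on the true model matter in our proofs.

### 3.2. Overview of Our Approach

We first find $(I,J)$ such that the equations $C_Jq=\alpha_J$ single out an optimal point of $\mathcal Q_I$. We then build $2|J|$ policies whose cost vectors surround $\alpha_J$. The correct mixture of these policies solves a linear system close to the identity, and rollouts estimate its coefficients without bias. A Neumann series gives mixture weights with exponentially small bias. All terms of the series reuse the same rollouts, which keeps the cost at a single logarithm.

## 4. Construct Estimates in CMDP

Hats denote quantities in the empirical model built from $n$ samples per pair. Define its error and its missing mass by
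$$
\mathrm{err}=H\max_{s,a}\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1+\max\{\|\hat r-r\|_\infty,\max_k\|\hat c_k-c_k\|_\infty\},
$$
$$
\mathrm{miss}=\sum_{s,a,s'}P(s'|s,a)\,\mathbb 1\{\hat P(s'|s,a)=0\}.
$$
Let $\Gamma=\log(SA(2^S+2K+2))$ and $\mathrm{Rad}(n,\delta)=H\sqrt{8(\Gamma+\log(1/\delta))/n}$.

**Lemma 2.** *(a) For every policy or mixture of policies, the true and empirical occupancy measures differ by at most $\mathrm{err}$ in $\ell_1$. The reward and each cost also differ by at most $\mathrm{err}$. For $\lambda\ge1$, the penalized values differ by at most $2\lambda\,\mathrm{err}$, and*
$$|\hat g-g|\le6\lambda\,\mathrm{err},\qquad|\hat\rho-\rho|\le K\,\mathrm{err}.$$

*(b) We have $\Pr(\mathrm{err}>\mathrm{Rad}(n,\delta))\le\delta$, $\ \mathbb E\,\mathrm{err}^2\le8H^2(\Gamma+1)/n$ and $\ \mathbb E\,\mathrm{miss}\le S^2A/n$.*

## 5. Algorithm Design

### 5.1. Optimal Basis Characterization

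**Algorithm 1 (Elimination).** The inputs are a model, $\lambda$ and a tolerance $\eta\in(0,1]$. Start with $I$ equal to all pairs and $T=J=\emptyset$.

1. For each pair $i$, delete $i$ from $I$ if $I\setminus\{i\}$ is covering and $g(I\setminus\{i\},\emptyset)<\eta/2$.
2. For each $k\in[K]$, add $k$ to $T$ if $g(I,T\cup\{k\})<\eta/2$.
3. For each $k\in T$, add $k$ to $J$ if $\rho(I,J\cup\{k\})\ge\eta/2$.
4. Return $(I,J)$.

**Theorem 1.** *Run Algorithm 1 on a feasible true model with admissible $\lambda$ and $\eta\le\Delta$. Then $\{q\in\mathcal Q_I:C_Jq=\alpha_J\}$ is a single point, and this point is optimal.*

### 5.2. Balancing the Binding Constraints

A *rollout* of $\pi$ starts from $\mu_1$ and follows $\pi$ in the simulator. After each query it stops with probability $1-\gamma$ and returns the cost vector just observed. The returned vector has mean $Cq^\pi$, and the number of queries is geometric with mean $H$.

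For a $d\times2d$ matrix $D$ with columns $D_k^\pm$, let $b(D)=-\sum_k(D_k^++D_k^-)$. Let $U(D)$ be the $d\times d$ matrix with columns $D_k^--D_k^+$.

**Algorithm 2 (Balancing).** The inputs are an empirical model, a pair $(I,J)$, a radius $0<\rho\le\hat\rho(I,J)$ and $\delta\in(0,1/2]$. If $J=\emptyset$, output any policy supported on $I$. Otherwise let
$$d=|J|,\qquad m=\lceil4\log(1/\delta)\rceil,\qquad n=m\lceil16d^3/\rho^2\rceil.$$

1. For each $k\in J$ and each sign, find a policy $\pi_k^\pm$ supported on $I$ with $\hat C_J\hat q^{\pi_k^\pm}=\alpha_J\pm\rho\,\mathbf e_k$.
2. Take $n$ fresh rollouts of each policy. If this needs more than $\lceil4Hdn\rceil$ queries, abort and output any policy.
3. For $t\in[n]$, form $D_t$ with columns $\frac12[(X-\alpha_J)/\rho\mp\mathbf e_k]$, where $X$ is the $J$-part of the $t$-th rollout of $\pi_k^\pm$.
4. For each $j\in[m]$, split the first $j\lfloor n/j\rfloor$ matrices into $j$ equal blocks, with averages $D^{j,1},\dots,D^{j,j}$. Set
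$$\tilde x=\sum_{j=1}^mU(D^{j,1})\cdots U(D^{j,j-1})\,b(D^{j,j}).$$
5. Clip $\tilde x$ to $[-1,1]^d$ to obtain $\hat x$. Output $\pi_k^\pm$ with probability $(1\pm\hat x_k)/(2d)$.

### 5.3. Our Formal Algorithm

**Algorithm 3.** The inputs are $\varepsilon\in(0,1/2)$, $\lambda\ge1$ and $\eta\in(0,1]$. Set $\delta=\varepsilon/5$.

1. Build the empirical model using the least $n$ with $\mathrm{Rad}(n,\delta)\le\eta/(16(\lambda+K))$.
2. Run Algorithm 1 on this model to obtain $(I,J)$.
3. Run Algorithm 2 with radius $\eta/2$.

The last step is always well defined, because Algorithm 1 guarantees $\hat\rho(I,J)\ge\eta/2$. All computations are matrix operations and LPs of polynomial size.

## 6. Theoretical Analysis

### 6.1. Bias Bound

**Theorem 2.** *Algorithm 2 makes at most $O(HK^4\rho^{-2}\log(1/\delta))$ queries. If its input model has $\mathrm{err}\le\rho/(8K)$, then there is $q^\circ\in\mathcal Q_I$ such that, conditionally on the inputs,*
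$$C_Jq^\circ=\alpha_J,\qquad\|\mathbb Eq^{\hat\pi}-q^\circ\|_1\le3\delta.$$

### 6.2. Sample Complexity Bounds

**Theorem 3.** *Algorithm 3 always makes at most*
$$O\left(\frac{SAH^2(\lambda+K)^2(\Gamma+\log(1/\varepsilon))+HK^4\log(1/\varepsilon)}{\eta^2}\right)$$
*queries, with an absolute implied constant. It is $\varepsilon$-accurate on every feasible CMDP for which $\lambda$ is admissible and $\eta\le\Delta$. In fact, $\|\mathbb Eq^{\hat\pi}-q^*\|_1\le\varepsilon$ for an optimal $q^*$.*

**Corollary 1.** *Let $\omega(\varepsilon)\ge1$ tend to infinity as $\varepsilon\to0$. With $\lambda=1/\eta=\omega(\varepsilon)^{1/4}$, Algorithm 3 makes $O(\omega(\varepsilon)\log(1/\varepsilon))$ queries, with a constant depending only on $S,A,K,H$. On every feasible CMDP it is $\varepsilon$-accurate for all sufficiently small $\varepsilon$.*

Both results are sharp already for one state and two actions, one of which has zero cost.

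**Proposition 1.** *(a) Let $8\varepsilon\le\eta\le1/2$. There are two instances with $\Delta=\eta$ such that an algorithm that is $\varepsilon$-accurate on both needs $\Omega(\eta^{-2}\log(\eta/\varepsilon))$ expected queries.*

*(b) There is a family of instances on which no algorithm can have, for every member, both an almost sure query bound $O(\log(1/\varepsilon))$ and $\varepsilon$-accuracy for all small $\varepsilon$. This holds even if the constant and the threshold may depend on the member.*

## 7. Extensions: Stopping without Knowing the Gap

Fix a known $\zeta>0$ and put $\lambda=1+1/\zeta$. Let $\mathfrak M$ be the class of instances with some $q\in\mathcal Q$ satisfying $Cq<\alpha-\zeta\mathbf 1$. For $\zeta<\min_k\alpha_k$, it contains all instances with a zero-cost action in every state. An algorithm is **$\varepsilon$-valid** if it is $\varepsilon$-accurate on every member of $\mathfrak M$. In this section and Appendix E, implied constants may depend on the instance and on $\zeta$, but not on $\varepsilon$.

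### 7.1. The Four Types of Instances

An instance has **type IV** if its optimal occupancy measure is not unique. It has **type III** if the optimum is unique but the multiplier is not.

Otherwise let $q^*$ and $y^*$ be the unique optimum and multiplier. Let $R$ be the set of states visited by $q^*$, and let $\Lambda^*=\Lambda(y^*)$. The instance has **type II** if $\Lambda^*$ vanishes at two actions of some state outside $R$, and **type I** otherwise. Define
$$\Phi_M(\varepsilon)=\log(1/\varepsilon),\quad\varepsilon^{-2/3},\quad\varepsilon^{-1},\quad\varepsilon^{-2}$$
for types I, II, III and IV, respectively.

All types occur. Take one state and two actions with mean (reward, cost) equal to $(3/4,1/2)$ and $(1/4,0)$. Budget $1/4$ gives type I, and adding an unreachable copy of the state gives type II. Budget $1/2$ gives type III. Making the rewards equal gives type IV.

### 7.2. Algorithm and Theoretical Bound

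Let $c_*=\lambda H^2S^2A\sqrt{8(\Gamma+1)}$, and let $\delta=2^{-L}$ be the largest power of two with $24c_*\delta\le\varepsilon$. Let $G(I,J)$ be the matrix formed by the columns $I$ of $\binom{B}{C_J}$.

The first procedure tries to certify a basis from the data.

**Algorithm 4 (Certification).** For $n=2,4,\dots,2^L$, do the following.

1. Build a fresh empirical model with $n$ samples per pair, and put $h=\mathrm{Rad}(n,\delta^4)$. Skip this stage if its LP is infeasible.
2. Compute an optimum $\hat q$, a multiplier $\hat y$ and $\hat\Lambda=\hat\Lambda(\hat y)$. Let $\hat R$ be the set of states visited by $\hat q$, and let $J=\operatorname{supp}\hat y$. Let $I$ consist of $\operatorname{supp}\hat q$ and one pair with $\hat\Lambda=0$ at each state outside $\hat R$.
3. Skip this stage unless $\hat G(I,J)$ is square and invertible. Put $\beta=\max\{1,\sum_{i,j}|(\hat G^{-1})_{ij}|\}$ and $\kappa=6\beta^2$.
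4. If both tests below hold, run Algorithm 2 with radius $\hat\rho(I,J)$ and parameter $\delta$, and stop.
   - **(T1)** Each of the following is at least $8KH\kappa h$: the radius $\hat\rho(I,J)$; $\hat y_k$ for $k\in J$; $\alpha_k-\hat c_k^\top\hat q$ for $k\notin J$; and $\hat\Lambda(s,a)$ for $s\in\hat R$, $(s,a)\notin I$.
   - **(T2)** Either $\hat\Lambda\ge\kappa h$ at all pairs outside $I$, or $\kappa\le\delta n^{3/2}$.

If no stage stops, run Algorithm 5 with fresh samples.

The second option in (T2) explains the exponent $2/3$. A state that appears unreachable after $n$ samples may still be reached with probability about $1/n$. Its actions are ranked to accuracy about $n^{-1/2}$, so the resulting loss is about $n^{-3/2}$.

The second procedure repeatedly commits half of the remaining probability to a policy, once the data show that this commitment can be completed to an optimum. Expensive rounds are then reached only rarely. For $\ell\in[L]$, put
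$$\nu_\ell=L-\ell+1,\qquad h_\ell=2^{-\ell}\nu_\ell^{-2}.$$
Let $n_\ell$ be the least integer $n\ge2^L$ with $\mathrm{Rad}(n,4^{-\nu_\ell})\le h_\ell$.

**Algorithm 5 (Halving).** Keep one stream of samples for each pair. For $\ell=1,\dots,L$, do the following.

1. Build the empirical model from the first $n_\ell$ samples of each stream. Compute
$$\hat F=\{q\in\hat{\mathcal Q}:\hat f(q)\ge\max_{\hat{\mathcal Q}}\hat f-4\lambda h_\ell\},\qquad\underline q(s,a)=\min_{q\in\hat F}q(s,a).$$
2. Put $u=\underline q-\sum_{j<\ell}2^{-j}\hat q^{\pi_j}$, and let $\pi_\ell$ be induced by $u_+$. Put $\hat w=\sum_{j\le\ell}2^{-j}\hat q^{\pi_j}$.
3. *Accept* the round if $\underline q\ge\hat w+2h_\ell$ on the support of $\hat w$. Otherwise leave the loop.
4. Flip a fair coin. On heads, output $\pi_\ell$ and stop.

If the loop ends without an output, let $\ell^*$ be the number of accepted rounds. As a *final step*, build a fresh model with $4^L$ samples per pair, and output a policy $\pi$ maximizing
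$$\hat f\Big(\sum_{j\le\ell^*}2^{-j}\hat q^{\pi_j}+2^{-\ell^*}\hat q^\pi\Big).$$

Every optimization in these two algorithms is an LP of polynomial size.

**Theorem 4.** *Algorithm 4 is $\varepsilon$-valid for every $\varepsilon\in(0,1/2)$. For every $M\in\mathfrak M$, it satisfies $\mathbb E_M\tau=O(\Phi_M(\varepsilon))$.*

### 7.3. Matching Lower Bounds

Call an instance *Bernoulli* if, at each pair, the reward, the costs and the next state are independent, the reward is Bernoulli with mean in $(0,1)$, and each cost is Bernoulli with mean in $[0,1)$. The transition kernel is arbitrary.

**Theorem 5.** *For every Bernoulli instance $M\in\mathfrak M$ there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every $\varepsilon$-valid algorithm satisfies $\mathbb E_M\tau\ge c\,\Phi_M(\varepsilon)$.*

The alternative instances in the proof preserve zero costs. The lower bounds therefore also hold within the model of Jiang and Ye.

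## 8. Concluding Remarks

Under the expected-performance criterion, every feasible CMDP can be solved with logarithmically many queries once its gap is known. Without that knowledge, the optimal order is one of four, determined by the degeneracy of the LP. We have not optimized the polynomial factors in Theorem 3, and the instance-dependent constants in Theorems 4 and 5 are not matched. Our procedures use the generative model, and we leave learning from a single trajectory open.

## References

- Agarwal, N., Bullins, B., Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR* 18.
- Altman, E. (1999). *Constrained Markov Decision Processes*. CRC Press.
- Forsythe, G., Leibler, R. (1950). Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4.
- Goldman, A., Tucker, A. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*.
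- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Jiang, J., Ye, Y. (2024). Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.
- Jiang, J., Zhang, M. (2026). An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
- Jiang, J., Zong, Y., Ye, Y. (2025). Adaptive resolving methods for reinforcement learning with function approximations. arXiv:2505.12037.
- Kaufmann, E., Cappé, O., Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Keane, M., O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS* 4.
- Li, X., Sun, C., Ye, Y. (2021). The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. *ICML*.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
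- Nacu, Ş., Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Niazadeh, R., Paes Leme, R., Schneider, J. (2021). Combinatorial Bernoulli factories. arXiv:2011.03865.
- Rhee, C., Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Tang, D., Jain, R., Nayyar, A., Nuzzo, P. (2024). Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090.
- Vaswani, S., Yang, L., Szepesvári, C. (2022). Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.
- Wagenmaker, A., Simchowitz, M., Jamieson, K. (2022). Beyond no regret: Instance-dependent PAC reinforcement learning. *COLT*.

## Appendix A. Missing Proofs in Section 3

**Proof of Lemma 1.** (a) Let $v$ and $v^\pi$ be the state marginals of $x$ and $q^\pi$, and let $P_\pi$ be the transition matrix of $\pi$. Then
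$$v-pv^\pi=(\mathrm{Id}-\gamma P_\pi^\top)^{-1}(Bx-p\mu).$$
The inverse has $\ell_1$ operator norm at most $H$, and $\|x-pq^\pi\|_1=\|v-pv^\pi\|_1$.

(b) We have $\|Bu_+-p\mu\|_1=\|Bu_-\|_1\le(1+\gamma)\|u_-\|_1$. Apply (a) and use $1+H(1+\gamma)=2H$. ∎

## Appendix B. Missing Proofs in Section 4

**Proof of Lemma 2.** (a) Apply Lemma 1(a) to $x=\hat q^\pi$, for which $Bx-\mu=(B-\hat B)x$. This gives $\|\hat q^\pi-q^\pi\|_1\le H\max_{s,a}\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1$. The bounds on rewards, costs and $f$ follow.

Each maximum in the definition of $g$ ranges over the same policies in both models, so it changes by at most $(2+\lambda)\mathrm{err}\le3\lambda\,\mathrm{err}$. For $J\ne\emptyset$, convex separation gives
$$\rho(I,J)=\Big(\min_{\|u\|_\infty=1}\max_{q\in\mathcal Q_I}u^\top(C_Jq-\alpha_J)\Big)_+,$$
which changes by at most $K\,\mathrm{err}$.

(b) Apply Hoeffding's inequality at each pair to every subset of next states and to the $K+1$ means. This gives
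$$\Pr(\mathrm{err}>h)\le\exp(\Gamma-nh^2/(8H^2)),$$
and integration gives the second moment. The last claim follows from $p(1-p)^n\le1/n$. ∎

## Appendix C. Missing Proofs in Section 5

**Proof of Theorem 1.** Since $\eta\le\Delta$, each test decides whether its quantity is zero. Let $F$ be the set of optimal $q\in\mathcal Q_I$ with $C_Tq=\alpha_T$, for the final $I$ and $T$. It is compact, and it is nonempty by construction. Fix $q\in F$.

If $(s,a)\in I$ and $I$ contains another action at $s$, then $q(s,a)>0$. Otherwise $q$ would have justified deleting $(s,a)$ in step 1. Hence $q$ is the occupancy measure of a policy that gives positive probability to every action in $I$. Its support contains that of every point of $\mathcal Q_I$, so $q$ lies in the relative interior of $\mathcal Q_I$. Similarly, $c_k^\top q<\alpha_k$ for $k\notin T$, since otherwise step 2 would have added $k$.

Let $X=\{x\in\operatorname{aff}\mathcal Q_I:C_Tx=\alpha_T\}$. We have shown that a neighborhood of $q$ in $X$ is feasible. As $q$ is optimal, the reward is constant on $X$, and this neighborhood lies in $F$. Thus $F$ is nonempty, compact and open in the affine space $X$. This forces $X=F=\{q^*\}$.

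Since $q^*$ is relatively interior, a set $J'\subseteq T$ has $\rho(I,J')>0$ exactly when the functionals $(c_k)_{k\in J'}$ are linearly independent on the direction space of $\mathcal Q_I$. Step 3 therefore selects a basis of the functionals $(c_k)_{k\in T}$ on that space. If $q\in\mathcal Q_I$ and $C_J(q-q^*)=0$, then $C_T(q-q^*)=0$, so $q=q^*$. ∎

## Appendix D. Missing Proofs in Section 6

### D.1. Proof of Theorem 2

The query bound is enforced by step 2, and the case $J=\emptyset$ is immediate. We first analyze the algorithm without aborting. In this proof, $\|\cdot\|$ denotes the $\ell_\infty$ norm and its operator norm. Note that $\|b(D)\|\le\|D\|$ and $\|U(D)\|\le\|D\|$.

*The target.* Let $D=\mathbb ED_t$. By Lemma 2, its entries are at most $\mathrm{err}/(2\rho)$ in absolute value, so $\|D\|\le1/8$. The mixture $q(x)=\sum_{k,\pm}\frac{1\pm x_k}{2d}q^{\pi_k^\pm}$ satisfies
$$C_Jq(x)-\alpha_J=\frac\rho d\big(x-b(D)-U(D)x\big).$$
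The right side vanishes at $x^*=\sum_{j\ge1}U(D)^{j-1}b(D)$, and $\|x^*\|\le1/7$. Take $q^\circ=q(x^*)\in\mathcal Q_I$.

For each fixed $j$ the blocks are independent. Hence $\mathbb E\tilde x$ is the sum of the first $m$ terms of this series, and $\|\mathbb E\tilde x-x^*\|\le8^{-m}/7$.

*The size of the terms.* Let $Z_j=j^{-1}\sum_{i=1}^j\|D^{j,i}\|$. By the arithmetic-geometric mean inequality, the $j$-th term of $\tilde x$ has norm at most $Z_j^j$.

Each entry of $D_t$ lies in an interval of length $1/(2\rho)$, and each block has at least $16d^3/\rho^2$ members. So each column of $D^{j,i}-D$ has expected Euclidean norm at most $1/(16d)$. Summing over the $2d$ columns gives $\mathbb EZ_j\le1/4$.

The variable $Z_j$ depends on $n'=j\lfloor n/j\rfloor\ge n/2$ independent matrices. Changing one of them changes it by at most $d/(\rho n')$, and the squares of these bounds sum to at most $1/(8m)$. The bounded differences inequality (McDiarmid 1989), in its moment generating function form, gives
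$$\mathbb Ee^{\theta(Z_j-1/4)}\le e^{\theta^2/(64m)}\qquad(\theta\ge0).$$
Taking $\theta=8m$ gives $\Pr(Z_j>1/2)\le e^{-m}$. Taking $\theta=2j$ and using $z\le e^{z-1}$ gives
$$\mathbb EZ_j^{2j}\le e^{-3j/2+j/16}\le4^{-j}.$$

*Clipping.* By Minkowski's inequality, $\mathbb E\|\tilde x\|^2\le1$. If every $Z_j\le1/2$, then $\|\tilde x\|\le1$ and no clipping occurs. The Cauchy–Schwarz inequality therefore gives
$$\|\mathbb E\hat x-x^*\|\le\sqrt{me^{-m}}+8^{-m}/7\le e^{-m/4}\le\delta.$$
The map $q(\cdot)$ is affine and $\|q(x)-q(x')\|_1\le\|x-x'\|$. So the mean occupancy measure is within $\delta$ of $q^\circ$.

*Aborting.* There are $N=2dn$ rollouts. They exceed the cap with probability
$$\Pr\big(\mathrm{Bin}(\lceil2HN\rceil,1/H)<N\big)\le e^{-N/4}\le\delta.$$
Aborting thus changes the mean occupancy measure by at most $2\delta$. ∎

### D.2. Proofs of Theorem 3 and Corollary 1

The query bound follows from the choice of $n$ and Theorem 2. With probability at least $1-\delta$, we have $\mathrm{err}\le\eta/(16(\lambda+K))$. On this event, Lemma 2 shows that every value of $g$ or $\rho$ is estimated with error less than $\eta/2$. Each true value is zero or at least $\eta$, so Algorithm 1 makes the same decisions as on the true model.

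Theorem 2 applies with radius $\eta/2$, and Theorem 1 identifies $q^\circ$ with a fixed optimum $q^*$. The complementary event contributes at most $2\delta$. Hence $\|\mathbb Eq^{\hat\pi}-q^*\|_1\le5\delta=\varepsilon$.

For the corollary, note that $g$ is nondecreasing in admissible $\lambda$ and that its zeros do not depend on $\lambda$. So $\Delta$ is nondecreasing in admissible $\lambda$. Both hypotheses of Theorem 3 then hold once $\omega(\varepsilon)$ is large. ∎

### D.3. Proof of Proposition 1

We use Lemma 1 of Kaufmann et al. (2016) in the following form. Suppose an algorithm stops almost surely on $M$ and $M'$, and let $Z\in[0,1]$ be a function of its output. Then
$$\mathbb E_M\tau\cdot\max_{s,a}\mathrm{KL}(M_{s,a}\|M'_{s,a})\ge\mathrm{kl}(\mathbb E_MZ,\mathbb E_{M'}Z).\tag{4}$$
This is the chain rule and data processing for relative entropy, applied to a coin with bias $Z$. The binary relative entropy satisfies $\mathrm{kl}(x,x')\ge2(x-x')^2$ and $\mathrm{kl}(x,x')\ge x\log(1/x')-\log2$.

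(a) Take zero costs, budget $1$, and Bernoulli rewards with means $(1\pm\eta)/2$, in either order. Then $\Delta=\eta$. Accuracy forces the worse action to have expected probability at most $\varepsilon/\eta$. The divergence per query is $O(\eta^2)$, and (4) gives the claim.

(b) Let the budget be $1/2$. In $M_\theta$, for $0\le\theta\le1/4$, the first action has reward $1$ and a Bernoulli$(1/2+\theta)$ cost. The second has zero reward and cost. Let $p_\theta$ be the expected probability of the second action. Accuracy requires $p_0\le\varepsilon$ and $p_\theta\ge\theta-\varepsilon$.

Suppose $\tau\le c\log(1/\varepsilon)$ almost surely on $M_0$. Finite transcripts have equivalent laws on all these instances, so the same bound holds on $M_\theta$. Therefore
$$p_\theta\le(1+2\theta)^{c\log(1/\varepsilon)}p_0\le\varepsilon^{1-2c\theta}.$$
For fixed $0<\theta<1/(2c)$ this tends to zero, which contradicts accuracy on $M_\theta$. ∎

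## Appendix E. Missing Proofs in Section 7

### E.1. Structure of Types I and II

Let $I^*=\operatorname{supp}q^*$, and let $J^*$ be the set of constraints tight at $q^*$. Let $G^*$ be the submatrix of $\binom BC$ with rows $R\cup J^*$ and columns $I^*$. The flow equations show that $\mu$ is supported on $R$ and that pairs in $I^*$ lead only to $R$.

**Lemma 3.** *Let $M\in\mathfrak M$ have type I or II.*

*(a) We have $\operatorname{supp}y^*=J^*$, and $\Lambda^*(s,a)>0$ for $s\in R$, $(s,a)\notin I^*$.*

*(b) The matrix $G^*$ is square and invertible. If $I$ adds to $I^*$ one pair at each state outside $R$, then $G(I,J^*)$ is invertible and $\rho(I,J^*)>0$.*

*(c) All models with $(r',C',P')$ close enough to $(r,C,P)$ are feasible. As the models converge to $M$, all their optima, multipliers and action gaps converge to $q^*$, $y^*$ and $\Lambda^*$.*

**Proof.** (a) Every solvable LP has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). By uniqueness, $\operatorname{supp}y^*=J^*$, and some dual optimum $(y^*,z)$ has positive reduced costs exactly off $I^*$. By (1), every maximizer of $(r-C^\top y^*)^\top q$ over $\mathcal Q$ is supported on $I^*$.

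The policy that randomizes over all actions with $\Lambda^*=0$ gives such a maximizer. It plays all of $I^*$, so it visits all of $R$. Hence every zero of $\Lambda^*$ at a state of $R$ lies in $I^*$.

(b) If $G^*u=0$, then $q^*\pm\theta u$ are feasible for small $\theta$. Both are then optimal, so $u=0$.

If $G^{*\top}(z',y')=0$, extend $z'$ and $y'$ by zeros. By strict complementarity, $(y^*+\theta y',z+\theta z')$ is dual optimal for small $\theta$, so $y'=0$. The remaining equations give $\|z'\|_\infty\le\gamma\|z'\|_\infty$, so $z'=0$. Thus $G^*$ has independent rows and columns.

The matrix $G(I,J^*)$ is block triangular. Its diagonal blocks are $G^*$ and $\mathrm{Id}-\gamma P_0^\top$ with $P_0$ substochastic, so it is invertible. Finally, solving the system $G^*$ with a slightly perturbed $\alpha_{J^*}$ gives a positive vector on $I^*$, which lies in $\mathcal Q_I$. So $\rho(I,J^*)>0$.

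(c) The policy witnessing $M\in\mathfrak M$ keeps its margin in nearby models. They are therefore feasible, with multipliers bounded by $1/\zeta$. The value function $z(y)$ is continuous in $y$ and in the model. Any limit of primal and dual optima is feasible and complementary for $M$, so uniqueness and compactness give the claim. ∎

### E.2. Analysis of Certification

**Lemma 4.** *Suppose a stage of Algorithm 4 passes both tests and has $\mathrm{err}\le h$. Then the conditional mean occupancy measure of the output has loss at most*
$$6\lambda\delta+H\delta n^{3/2}\,\mathrm{err}\cdot\mathrm{miss}.$$

**Proof.** Write $e=\mathrm{err}$. By (T1), Theorem 2 applies and gives $q^\circ\in\mathcal Q_I$ with $Gq^\circ_I=(\mu,\alpha_J)$. It suffices to bound $\operatorname{loss}(q^\circ)$ by the second term.

Put $\hat z=\hat z(\hat y)$. Complementary slackness gives $\hat G\hat q_I=(\mu,\alpha_J)$ and $\hat G^\top(\hat z,\hat y_J)=\hat r_I$. In particular, $\|(\hat z,\hat y_J)\|_1\le\beta$.

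The entries of $G-\hat G$ are at most $e$ in absolute value. Also $\beta e\le1/2$, by (T1) and $\hat\rho\le1$. Hence $G$ is invertible, and both $G^{-1}$ and $G^{-\top}$ have $\ell_\infty\to\ell_1$ norm at most $2\beta$.

Define $(z,y_J)=G^{-\top}r_I$ and $y_{J^c}=0$, with reduced costs $\Lambda$. Then
$$\|q^\circ-\hat q\|_1\le2\beta e,\qquad\|(z,y)-(\hat z,\hat y)\|_1\le2\beta(e+\beta e)\le4\beta^2e.$$
All entries of $B$ and $C$ lie in $[-1,1]$. It follows that $Cq^\circ$, $y$ and $\Lambda$ differ coordinatewise from $\hat C\hat q$, $\hat y$ and $\hat\Lambda$ by at most $\kappa e$.

By (T1), $q^\circ$ is feasible and $y\ge0$. Since $\Lambda_I=0$, identity (1) gives, for any optimum $q'$,
$$\operatorname{loss}(q^\circ)=r^\top q'-r^\top q^\circ\le-\Lambda^\top q'.$$
Under the first option in (T2), $\Lambda\ge0$ and the loss is zero.

For the second option, let $u$ be the mass of $q'$ on pairs outside $I$ at states of $\hat R$. Let $v$ be its mass on states outside $\hat R$. The empirical flow equations show that $\mu$ vanishes outside $\hat R$ and that no transition from $\operatorname{supp}\hat q$ to $\hat R^c$ was observed. Summing the true flow equations over $\hat R^c$ gives
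$$v\le\gamma v+u+\mathrm{miss},\qquad\text{so}\qquad v\le H(u+\mathrm{miss}).$$
We have $\Lambda\ge-\kappa e$ everywhere. By (T1), $\Lambda\ge H\kappa e$ on the pairs counted by $u$. Therefore
$$-\Lambda^\top q'\le\kappa ev-H\kappa eu\le H\kappa e\cdot\mathrm{miss}.$$
The bound $\kappa\le\delta n^{3/2}$ finishes the proof. ∎

### E.3. Analysis of Halving

**Lemma 5.** *On every $M\in\mathfrak M$, the mean occupancy measure of Algorithm 5 has loss at most $12c_*\delta$. The algorithm always makes $O(\delta^{-2})$ queries. If the optimum is unique, it makes $O(\delta^{-1})$ queries in expectation.*

**Proof.** Draw all samples in advance. Define $\ell^*$, the policies $\pi_j$ and the final policy $\pi$ by the run in which every coin shows tails. These depend only on the samples. Given the samples, the mean occupancy measure is
$$\tilde q=\sum_{j\le\ell^*}2^{-j}q^{\pi_j}+2^{-\ell^*}q^\pi.$$
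Let $\sigma$ be the first $\ell$ whose model has $\mathrm{err}>h_\ell$, with $\sigma=L+1$ if there is none. Then
$$\mathbb E[2^{-\sigma}\mathbb 1\{\sigma\le L\}]\le\sum_{\ell=1}^L2^{-\ell}4^{-\nu_\ell}\le\delta/2.\tag{5}$$
Fix an optimal policy $\pi^*$ with occupancy measure $q^*$. In every round $\ell<\sigma$, Lemma 2 gives $\hat q^{\pi^*}\in\hat F$.

*Accuracy.* Let $i=\min\{\ell^*,\sigma-1\}$ and $w=\sum_{j\le i}2^{-j}q^{\pi_j}$. Let $\mathrm{miss}$ refer to the first $2^L$ samples of the streams. It bounds the missing mass in every round. We claim that
$$\|(q^*-w)_-\|_1\le H\,\mathrm{miss}.$$
This is trivial for $i=0$. Otherwise round $i$ was accepted, so on the support of its $\hat w$,
$$q^*\ge\underline q-h_i\ge\hat w+h_i\ge w.$$
A true trajectory of $\pi_j$, for $j\le i$, can play a pair outside this support only after an unobserved transition. Such a transition occurs within $t$ steps with probability at most $t\cdot\mathrm{miss}$. The mass of $w$ outside the support is thus at most $(1-\gamma)\sum_t\gamma^tt\cdot\mathrm{miss}\le H\,\mathrm{miss}$. This proves the claim.

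Since $B(q^*-w)=2^{-i}\mu$, Lemma 1(b) gives a policy $\pi'$ with
$$\|w+2^{-i}q^{\pi'}-q^*\|_1\le2H^2\,\mathrm{miss}.$$
Consider $\pi'$ as a candidate in the final step. The resulting mixture equals $w+2^{-i}q^{\pi'}$ if $i=\ell^*$. Otherwise $i=\sigma-1<L$, and the two differ by at most $2^{2-\sigma}$ in $\ell_1$. Let $\mathrm{err}'$ be the error of the final model. Optimality of $\pi$ in that model gives
$$\operatorname{loss}(\tilde q)\le4\lambda H^2\,\mathrm{miss}+8\lambda2^{-\sigma}\mathbb 1\{\sigma\le L\}+4\lambda\,\mathrm{err}'.$$
By Lemma 2 and (5), each term has expectation at most $4c_*\delta$. Convexity of the loss proves the first claim.

*Cost of the rounds.* We have $n_\ell=O(2^L+4^\ell\nu_\ell^5)$, so the total cost is always $O(4^L)$. Round $\ell$ is reached with probability at most $2^{1-\ell}$. The expected cost of the rounds is therefore
$$O\Big(2^L+\sum_\ell2^\ell\nu_\ell^5\Big)=O(2^L).$$

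*Cost of the final step.* Suppose $q^*$ is unique. Let $I^*$ be its support and $\xi$ its smallest positive entry. By Hoffman's (1952) error bound, a polyhedral convex function on a polytope grows at least linearly away from its minimizers. Hence $\|q-q^*\|_1=O(\operatorname{loss}(q))$ on $\mathcal Q$.

In a round $\ell<\sigma$, any policy with empirical occupancy measure in $\hat F$ has true loss at most $8\lambda h_\ell$. It follows that $\|\underline q-q^*\|_1=O(h_\ell)$. Observed transitions have positive true probability, so a policy with true occupancy supported on $I^*$ also has empirical occupancy supported on $I^*$. Since $\hat q^{\pi^*}\in\hat F$, the vector $\underline q$ vanishes off $I^*$.

Define the residuals
$$x_\ell=2^\ell\Big(q^*-\sum_{j\le\ell}2^{-j}q^{\pi_j}\Big).$$
They satisfy $x_0=q^*$, $Bx_\ell=\mu$ and $x_\ell-x_{\ell-1}=x_{\ell-1}-q^{\pi_\ell}$. We show by induction that there are constants $c_1,\ell_0$, independent of $L$, such that every round $\ell\le\min\{\sigma-1,L-\ell_0\}$ is accepted and satisfies
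$$\operatorname{supp}q^{\pi_\ell}\subseteq I^*,\qquad\|x_\ell-x_{\ell-1}\|_1\le c_1\nu_\ell^{-2}.$$
Choose $\ell_0\ge2c_1/\xi$. Since $\sum_{\nu>\ell_0}\nu^{-2}\le1/\ell_0$, these increments keep the residuals within $\xi/2$ of $q^*$.

Suppose the claim holds before round $\ell$. Then $2^{\ell-1}u$ vanishes off $I^*$, and
$$\|2^{\ell-1}u-x_{\ell-1}\|_1\le2^{\ell-1}(\|\underline q-q^*\|_1+h_\ell)\le c_2\nu_\ell^{-2},$$
where $c_2$ does not depend on $c_1$ or $\ell_0$. For large $\ell_0$, the vector $u$ is thus positive on $I^*$. So $\pi_\ell$ plays only pairs of $I^*$ at the states visited by $q^*$, and it never leaves those states. Lemma 1(a) gives
$$\|q^{\pi_\ell}-x_{\ell-1}\|_1\le(2H+1)c_2\nu_\ell^{-2},$$
so we take $c_1=(2H+1)c_2$.

The vector $\hat w$ vanishes off $I^*$. On $I^*$, for large $\ell_0$,
$$\underline q-\hat w\ge2^{-\ell}x_\ell-O(h_\ell)\ge2^{-\ell}\xi/2-O(h_\ell)\ge2h_\ell.$$
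The round is accepted, which completes the induction.

By (5), the final step is reached with probability $\mathbb E2^{-\ell^*}\le(2^{\ell_0}+1)\delta$. It uses $SA\delta^{-2}$ queries, so its expected cost is $O(\delta^{-1})$. ∎

### E.4. Proof of Theorem 4

Draw the samples of all certification stages in advance. Let $\mathcal E$ be the event that every stage has $\mathrm{err}\le h$. Then $\Pr(\mathcal E^c)\le L\delta^4\le\delta^3$.

*Validity.* Write $p=P(s'|s,a)$. At stage $n$, Lemma 2 and the Cauchy–Schwarz inequality give
$$n^{3/2}\,\mathbb E[\mathrm{err}\cdot\mathrm{miss}]\le H\sqrt{8(\Gamma+1)}\sum_{s,a,s'}np\,e^{-np/2}.$$
Since $xe^{-x/2}\le2\int_{x/2}^xe^{-t/2}\,dt$, the sum of $np\,e^{-np/2}$ over powers of two $n$ is at most $4$.

By Lemma 4, stopping in a certification stage on $\mathcal E$ contributes expected loss at most $6\lambda\delta+4c_*\delta$. The event $\mathcal E^c$ contributes at most $2\lambda\delta$. Algorithm 5 uses fresh samples and contributes at most $12c_*\delta$. By convexity, $\operatorname{loss}(\bar q)\le24c_*\delta\le\varepsilon$, and (3) gives accuracy.

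*Cost.* Balancing at stage $n$ costs $O(n)$ queries, because $\hat\rho^2\ge h^2\ge\log(1/\delta)/n$. So certification always costs $O(\delta^{-1})$, and Lemma 5 settles types III and IV.

For types I and II, the event $\mathcal E^c$ contributes $O(\delta^3\delta^{-2})$ expected queries. Consider a stage with $\mathrm{err}\le h$ and $h$ below a sufficiently small constant.

By Lemma 3(a), Lemma 3(c) and complementary slackness, $J=J^*$, and at the states of $R$ the vector $\hat q$ is positive exactly on $I^*$. Observed transitions from $I^*$ stay in $R$. Hence $\hat R=R$ and $\operatorname{supp}\hat q=I^*$.

There are finitely many possible sets $I$. By Lemmas 2 and 3, $\hat G$ is invertible, $\kappa$ is bounded above, and the quantities listed in (T1) are bounded away from zero. So (T1) holds.

For type I, $\hat\Lambda$ is also bounded away from zero at all pairs outside $I$, and the first option in (T2) holds. On $\mathcal E$ the algorithm therefore stops by a stage $n=O(\log(1/\delta))$.

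For type II, the second option holds at a stage $n=\Theta(\delta^{-2/3})$. For small $\delta$, this stage has $n\le2^L$ and sufficiently small $h$. Since $\delta=\Theta(\varepsilon)$, the proof is complete. ∎

### E.5. Proof of Theorem 5

Fix an $\varepsilon$-valid algorithm. We may assume $\mathbb E_M\tau<\infty$. Sufficiently small perturbations of $M$ remain in $\mathfrak M$.

**Type I.** Choose a state $s$ with $\mu_1(s)>0$ and an action $a$ with $\mathbb E_M\hat\pi(a|s)\le1/2$. Form $M'$ by giving action $a$ mean reward $3/4$ in every state and all other actions mean reward $1/4$. Also multiply all mean costs by a fixed positive factor smaller than $\min_k\alpha_k-\zeta$. Then every policy is feasible, $M'\in\mathfrak M$, and the divergence per query is bounded.

Accuracy on $M'$ forces the occupancy of actions other than $a$ to be at most $2\varepsilon$. For $Z=1-\hat\pi(a|s)$, this gives $\mathbb E_{M'}Z\le2H\varepsilon/\mu_1(s)$, while $\mathbb E_MZ\ge1/2$. By (4), $\mathbb E_M\tau=\Omega(\log(1/\varepsilon))$.

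**Type II.** Let $s_0\notin R$ and $\Lambda^*(s_0,a_1)=\Lambda^*(s_0,a_2)=0$, with $a_1\ne a_2$. For $i=1,2$, form $M_i$ by two changes:

- Redirect every transition to $s_0$ with probability $\theta^2$.
- Increase the mean reward of $(s_0,a_i)$ by $\theta$.

The divergence per query from $M$ to $M_i$ is $O(\theta^2)$. In $M_i$, every policy has occupancy at least $\gamma\theta^2$ at $s_0$.

Let $y_i$ be a multiplier of $M_i$, with value function $z_i$ and action gaps $\Lambda_i$. Write $z^*=z(y^*)$. For small $\theta$, Lemma 3(c) and complementary slackness show that $y_i$ is supported on $J^*$ and that $\Lambda_i$ vanishes on $I^*$. The rewards on $I^*$ are unchanged and $z_i$ is bounded, so
$$G^{*\top}\big((z_i-z^*)_R,(y_i-y^*)_{J^*}\big)=O(\theta^2).$$
By Lemma 3(b), $y_i-y^*=O(\theta^2)$.

Consider the MDP with kernel $P$ and reward $r-C^\top y^*+\theta\mathbf e_{(s_0,a_i)}$. Let $z'$ be its value function and $\Lambda'$ its action gaps. Since the Bellman operator is a contraction, $\Lambda_i-\Lambda'=O(\theta^2)$.

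The difference $v=z'-z^*\ge0$ satisfies $v(s_0)\ge\theta$, and $v(s)\le\gamma\|v\|_\infty$ for $s\ne s_0$. So $\|v\|_\infty=v(s_0)$, and for $a\ne a_i$,
$$\Lambda'(s_0,a)\ge v(s_0)-\gamma\|v\|_\infty\ge\theta/H.$$
Hence $\Lambda_i(s_0,a)\ge\theta/(2H)$ for $a\ne a_i$ and small $\theta$.

By (1), accuracy on $M_i$ implies $\Lambda_i^\top\bar q\le\lambda\varepsilon$. Therefore
$$\mathbb E_{M_i}[1-\hat\pi(a_i|s_0)]\le\frac{2H\lambda\varepsilon}{\gamma\theta^3}.$$
Take $\theta^3=8H\lambda\varepsilon/\gamma$. Then $Z=\hat\pi(a_1|s_0)$ has mean at least $3/4$ on $M_1$ and at most $1/4$ on $M_2$. One of these means differs from $\mathbb E_MZ$ by at least $1/4$. By (4), $\mathbb E_M\tau=\Omega(\theta^{-2})=\Omega(\varepsilon^{-2/3})$.

**Type III.** Choose multipliers $y,y'$ and an index $k$ with $y_k>y'_k$. Form $M_\pm$ by multiplying the means of cost $k$ by $1\pm\theta$. Let $Z=r^\top q^{\hat\pi}\in[0,1]$, which is the same function of the output on all three instances.

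Accuracy on $M_\pm$ gives $c_k^\top\bar q\le(\alpha_k+\varepsilon)/(1\pm\theta)$, and the other costs exceed their budgets by at most $\varepsilon$. Apply (2) with $y$ to the output on $M_+$ and with $y'$ to the output on $M_-$. Together with $\mathbb E_MZ\ge V-\varepsilon$, this gives
$$\mathbb E_{M_+}Z+\mathbb E_{M_-}Z-2\mathbb E_MZ\le-(y_k-y'_k)\alpha_k\theta+O(\varepsilon+\theta^2).\tag{6}$$

We bound the same second difference from below. The likelihood ratios of the stopped transcript are
$$W_\pm=\prod_{t\le\tau}(1\pm\theta b_t).$$
Here $b_t=1$ if the $t$-th observed cost $k$ is $1$. Otherwise $b_t=-c/(1-c)$, where $c$ is the mean of that cost. Let $b$ be a constant bounding $|b_t|$, and let $\theta<1/b$. Then $W_+W_-\in[0,1]$, so
$$W_++W_-\ge2\sqrt{W_+W_-}\ge2W_+W_-\ge2(1-\tau b^2\theta^2).$$
Consequently,
$$\mathbb E_{M_+}Z+\mathbb E_{M_-}Z-2\mathbb E_MZ=\mathbb E_M[Z(W_++W_--2)]\ge-2b^2\theta^2\,\mathbb E_M\tau.\tag{7}$$
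Note that $\alpha_k>\zeta>0$. Take $\theta$ to be a large constant multiple of $\varepsilon$, so that the right side of (6) is at most $-\varepsilon$ for small $\varepsilon$. Then (7) gives $\mathbb E_M\tau=\Omega(1/\varepsilon)$.

**Type IV.** Choose optima $q_+,q_-$ and a pair $i$ with $d=q_+(i)-q_-(i)>0$. Form $M_\pm$ by changing the mean reward at $i$ by $\pm\theta$. Let $\bar q_\pm$ be the resulting mean occupancy measures. Accuracy gives
$$r^\top\bar q_\pm\pm\theta\bar q_\pm(i)\ge V\pm\theta q_\pm(i)-\varepsilon.$$
By (2), $r^\top\bar q_\pm\le V+(\lambda-1)\varepsilon$. With $\theta=4\lambda\varepsilon/d$, these inequalities imply $\bar q_+(i)-\bar q_-(i)\ge d/2$.

So the mean of $Z=q^{\hat\pi}(i)$ on one of $M_\pm$ differs from its mean on $M$ by at least $d/4$. The divergence per query is $O(\theta^2)$, and (4) gives $\mathbb E_M\tau=\Omega(\varepsilon^{-2})$. ∎
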